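# EXACT SAMPLE BOUNDS FOR THE BLIND SEPARATION OF EXPONENTIAL POLYNOMIALS WITH KNOWN DEGREES AND DISTINCT POLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer proved that exponential polynomials with distinct poles and total order $\Lambda$ can be blindly separated from $2\Lambda-1$ samples, provided no two mixing vectors are proportional. We determine the best possible bound in this theorem for complex sources whose polynomial degrees are known. It equals $\Lambda+\max\{L_1,\min\{\Lambda-L_1,\Phi-1\}\}$, where $L_1$ is the largest source order and $\Phi$ is the number of poles. Every mixing matrix of rank two attains it. For sources with one pole each, we find the exact worst-case bound for every Kruskal rank. For arbitrary sources of mean polynomial degree at least three, Kruskal rank three already gives the same bound as full column rank. If only the source orders are known, determining the exact bound contains the Hurwitz existence problem for rational functions.

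**Key words.** blind signal separation, exponential polynomial, block term decomposition, Wronskian, branched covering, Schubert calculus

**AMS subject classifications.** 15A23, 15A69, 14N15, 94A12

## 1. Introduction

Section 1.1 fixes the notation and states the problem. Section 1.2 reviews the known bounds, and section 1.3 describes our results.

### 1.1. Preliminaries

**1.1.1. Notation.** Vectors and matrices are printed in bold. The field is $\mathbb C$ unless stated otherwise. The Kruskal rank $k_{\mathbf M}$ is the largest $k$ such that any $k$ columns of $\mathbf M$ are linearly independent.

For a nonzero scalar or vector rational function $g$, we let $\operatorname{ord}g$ be its order of vanishing at infinity. Poles are counted with multiplicity unless they are called distinct. A nonzero scalar rational function $g$ has at least $\operatorname{ord}g$ finite poles.

The Wronskian of $g_1,\dots,g_j$ is $\operatorname{Wr}(g_1,\dots,g_j)=\det(g_a^{(b-1)})$. It is nonzero when the functions are linearly independent. Up to a constant it then depends only on their span $X$, and we write $\operatorname{Wr}(X)$.

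**1.1.2. Basic definitions.** We consider the model $\mathbf Y=\mathbf M\mathbf S$ of [2]. The matrix $\mathbf M=[\mathbf m_1\ \cdots\ \mathbf m_R]\in\mathbb C^{K\times R}$ satisfies $R\ge k_{\mathbf M}\ge2$. The $r$th row of $\mathbf S$ consists of the samples $s_r(0),\dots,s_r(N-1)$ of

$$s_r(n)=\sum_{f=1}^{F_r}p_{f,r}(n)\,z_{f,r}^n,\qquad z_{f,r}\ne0,\quad \deg p_{f,r}\le D_{f,r}.\tag{1.1}$$

The integers $F_r\ge1$ and $D_{f,r}\ge0$ are given. The *order* of the $r$th source is $L_r=\sum_f(D_{f,r}+1)$. We number the sources so that $L_1\ge\dots\ge L_R$ and put

$$\Lambda=\sum_rL_r,\qquad \Phi=\sum_rF_r.$$

**DEFINITION 1.1.** *The sources are* admissible *if $\deg p_{f,r}=D_{f,r}$ for all $f,r$ and the $\Phi$ poles $z_{f,r}$ are distinct. A* competitor *consists of any matrix $\tilde{\mathbf M}\in\mathbb C^{K\times R}$ and any sources $\tilde s_r$ of the form (1.1). The factorization $\mathbf M\mathbf S$ is* essentially unique *if every competitor with $\tilde{\mathbf M}\tilde{\mathbf S}=\mathbf M\mathbf S$ has the same $R$ rank-one terms, up to order.*

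**DEFINITION 1.2.** *The* threshold *$N(\mathbf M)$ is the least integer such that $\mathbf M\mathbf S$ is essentially unique for all admissible sources and all $N\ge N(\mathbf M)$. For $2\le k\le R$, we let $N_k$ be the maximum of $N(\mathbf M)$ over all $\mathbf M$ with $k_{\mathbf M}\ge k$.*

### 1.2. Known bounds

De Lathauwer [2] maps the rows of $\mathbf Y$ to Hankel matrices and decomposes the resulting tensor in rank-$(L_r,L_r,1)$ terms. His Theorem 5.1 gives

$$N_2\le2\Lambda-1.\tag{1.2}$$

Domanov and De Lathauwer [4] relaxed the uniqueness conditions for this decomposition. For equal orders $L$ and $K\le R$, the tensor sizes in [4, Table 1.1, row 5] correspond to $N\ge(2R-K+1)L$. For $L=1$ this is the classical bound of Wax and Ziskind [14]. A bound of this form appears below as the case $j=1$ of Theorem 3.3, and we claim no novelty for it.

Two other lines of work answer different questions. Sums of exponentials with common poles are treated in [8]. The generic results in [3, 4] allow smaller dimensions but exclude a null set of parameters, whereas (1.2) covers all admissible sources.

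The deterministic sample bounds just mentioned see a source only through its order. They do not distinguish ten exponentials from one exponential with an amplitude of degree nine.

### 1.3. Goals and organization

We show that this distinction can change the threshold by a factor close to two. Our main result is that, for all $F_r$ and $D_{f,r}$,

$$N_2=\Lambda+\max\{L_1,\ \min\{\Lambda-L_1,\ \Phi-1\}\}.\tag{1.3}$$

Section 2 restates the problem in terms of rational functions. Section 3 proves upper bounds for every Kruskal rank. Section 4 constructs ambiguous mixtures from branched coverings and proves (1.3). Section 5 determines $N_k$ for every $k$ when each source has one pole. Section 6 shows what is lost when only the orders are known, or when the Hankel structure is ignored. Section 7 concludes.

Three tools come from other subjects. The Wronskian estimate follows the method of the polynomial $abc$ theorem [9, 12] and its extensions [1, 13]. The permutation lemma in section 4 belongs to the theory of branched coverings [5]. The use of Schubert calculus to prescribe the ramification of spaces of polynomials follows [6].

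## 2. Formulation in terms of rational functions

Section 2.1 expresses the threshold as an order of vanishing. Section 2.2 gives the construction used for the lower bounds.

### 2.1. The difference of two mixtures

Put $\hat s(z)=\sum_{n\ge0}s(n)z^{-n-1}$. This transform sends $\binom nj a^{n-j}$ to $(z-a)^{-j-1}$. It therefore identifies exponential polynomials with strictly proper rational functions that have no pole at zero. An amplitude of degree $D$ corresponds to a pole of multiplicity $D+1$.

Let $f_r$ and $\tilde f_r$ be the transforms of admissible sources and of competing sources, respectively. Define the *difference*

$$\boldsymbol\Delta=\sum_{r=1}^R\mathbf m_rf_r-\sum_{r=1}^R\tilde{\mathbf m}_r\tilde f_r.\tag{2.1}$$

The two mixtures agree on the first $N$ samples iff $\boldsymbol\Delta=0$ or $\operatorname{ord}\boldsymbol\Delta\ge N+1$.

**LEMMA 2.1.** *The threshold $N(\mathbf M)$ is the maximum of $\operatorname{ord}\boldsymbol\Delta$ over all nonzero differences. Moreover, $N(\mathbf M)\ge\Lambda+L_1$.*

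*Proof.* Call the maximum $\nu$. Counting poles gives $\nu\le2\Lambda$.

We first show that $\nu\ge\Lambda+L_1$. Let $q_r=\prod_f(z-z_{f,r})^{D_{f,r}+1}$, with any distinct nonzero poles. Let $q_0$ have the same root multiplicities as $q_1$, at new nonzero points. Expand

$$\frac1{q_0q_1\cdots q_R}=g_0+g_1+\dots+g_R,$$

where $g_r$ is strictly proper with reduced denominator $q_r$. Take $f_r=g_r$ for $1\le r\le R$. For the competitor take

$$\tilde{\mathbf m}_1=\mathbf m_1,\quad \tilde f_1=-g_0,\qquad \tilde{\mathbf m}_r=\mathbf m_r-\mathbf m_1,\quad \tilde f_r=g_r\quad(r\ge2).$$

Then $\boldsymbol\Delta=\mathbf m_1/(q_0\cdots q_R)$, which has order $\Lambda+L_1$.

Next let $N\ge\nu$, and suppose that two mixtures agree on $N$ samples. Then $\boldsymbol\Delta=0$. The first sum in (2.1) has exactly $\Lambda$ poles, while the terms of the second have at most $\Lambda$ poles altogether. Hence all competing terms are nonzero, no two share a pole, and each of their poles is a pole of some $f_r$.

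Comparing principal parts shows that $\tilde{\mathbf m}_i$ is proportional to $\mathbf m_r$ whenever $\tilde f_i$ and $f_r$ share a pole. Since $k_{\mathbf M}\ge2$, each $i$ determines a single $r$. This map is onto, so it is a permutation. Corresponding terms have the same principal parts and are therefore equal. Thus $N(\mathbf M)\le\nu$.

Finally, take a difference of order $\nu$ and put $N=\nu-1\ge2L_1$. The two mixtures agree on $N$ samples. Suppose that their sampled terms agree up to order. Each entry of the difference of two matching terms then has at most $2L_1$ poles and is $O(z^{-2L_1-1})$, so it is zero. This contradicts $\boldsymbol\Delta\ne0$. ∎

### 2.2. Construction of ambiguous mixtures

**LEMMA 2.2.** *Let $q_1,\dots,q_{2R}$ be pairwise coprime polynomials with nonzero roots and total degree $2\Lambda$. Let $\mathbf v_1,\dots,\mathbf v_{2R}$ be nonzero vectors. Let $\mathbf p$ be a polynomial vector of degree at most $d<2\Lambda$ that vanishes at no root of any $q_i$. Assume that*

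$$\mathbf h^T\mathbf v_i=0\quad\Longrightarrow\quad q_i\mid\mathbf h^T\mathbf p\tag{2.2}$$

*for all $i$ and all constant vectors $\mathbf h$. Then there are strictly proper functions $g_i$, with reduced denominators $q_i$, such that $\sum_i\mathbf v_ig_i$ is nonzero and has order at least $2\Lambda-d$.*

*Proof.* Expand $\mathbf p/(q_1\cdots q_{2R})=\sum_i\mathbf g_i$ in partial fractions. Since $\mathbf p$ does not vanish at the roots, $\mathbf g_i$ has reduced denominator $q_i$. By (2.2), $\mathbf h^T\mathbf g_i=0$ whenever $\mathbf h^T\mathbf v_i=0$. Hence $\mathbf g_i=\mathbf v_ig_i$ for a scalar function $g_i$. ∎

We apply the lemma with $\mathbf m_r=\mathbf v_r$, $f_r=g_r$, $\tilde{\mathbf m}_r=\mathbf v_{R+r}$, and $\tilde f_r=-g_{R+r}$.

## 3. Sufficient conditions

Let $\boldsymbol\Delta\ne0$, and let $W\subseteq\mathbb C^K$ be the span of its values. We have $\mathbf h^T\boldsymbol\Delta=0$ iff $\mathbf h^T$ annihilates $W$. In particular, $W$ contains every Laurent coefficient of $\boldsymbol\Delta$. Section 3.1 gives one estimate for small $W$ and one for large $W$. Section 3.2 combines them.

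### 3.1. Two estimates

**LEMMA 3.1.** *If $\dim W<k_{\mathbf M}$, then $\operatorname{ord}\boldsymbol\Delta\le\Lambda+L_1$.*

*Proof.* Put $G=\{r:\mathbf m_r\in W\}$. Then $|G|<k_{\mathbf M}$, so the columns indexed by $G$ are independent. Choose $\mathbf h$ such that $\mathbf h^T\boldsymbol\Delta\ne0$ and $\mathbf h^T\mathbf m_r=0$ for all $r\in G$, with at most one exception.

Let $\kappa(a)$ be the multiplicity of $a$ as a pole of the competing mixture. Then $\sum_a\kappa(a)\le\Lambda$. If $f_r$ has a pole at $a$ of multiplicity greater than $\kappa(a)$, the leading Laurent coefficient of $\boldsymbol\Delta$ there is a nonzero multiple of $\mathbf m_r$. Hence $r\in G$.

It follows that the pole multiplicity of $\mathbf h^T\boldsymbol\Delta$ can exceed $\kappa(a)$ only at the poles of the exceptional source. So $\mathbf h^T\boldsymbol\Delta$ has at most $\Lambda+L_1$ poles. ∎

**LEMMA 3.2.** *Let $\mathbf g=\sum_i\mathbf v_ig_i$, where $\mathbf v_i\in\mathbb C^j$ and each $g_i$ is strictly proper, with at most $\ell_i$ poles and at most $\varphi_i$ distinct poles. If the $j$ entries of $\mathbf g$ are linearly independent, then*

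$$j(\operatorname{ord}\mathbf g+j-1)\le\sum_i\bigl(\ell_i+(j-1)\varphi_i\bigr).\tag{3.1}$$

*Proof.* Let $w\ne0$ be the Wronskian of the entries, and put $n=\operatorname{ord}\mathbf g$. After a constant change of basis, the entries have orders at least $n,n+1,\dots,n+j-1$. Each differentiation raises the order by one. Thus $\operatorname{ord}w\ge j(n+j-1)$.

By the Cauchy–Binet formula, $w$ is a linear combination of the Wronskians $\operatorname{Wr}(g_{i_1},\dots,g_{i_j})$ with $i_1<\dots<i_j$. Each product in their expansions contains a given $g_i$ at most once, differentiated at most $j-1$ times.

Let $q_i$ be the reduced denominator of $g_i$, and let $\bar q_i$ be the product of its distinct linear factors. Then $w\prod_iq_i\bar q_i^{\,j-1}$ is a polynomial. Hence $\operatorname{ord}w$ is at most the right-hand side of (3.1). ∎

### 3.2. Uniqueness

Let $(\ell_1,\varphi_1),\dots,(\ell_{2R},\varphi_{2R})$ denote the list

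$$(L_1,F_1),\ (L_1,F_1),\ (L_2,F_2),\ (L_2,F_2),\ \dots,\ (L_R,F_R),\ (L_R,F_R).$$

**THEOREM 3.3.** *For $2\le k\le R$,*

$$N_k\le\max\Bigl\{\Lambda+L_1,\ \min_{1\le j\le k}B_j\Bigr\},\qquad B_j=\Bigl\lfloor\frac1j\sum_{i>k-j}\bigl(\ell_i+(j-1)\varphi_i\bigr)\Bigr\rfloor-j+1.$$

*In particular, $B_k=2\Phi+\lfloor2(\Lambda-\Phi)/k\rfloor-k+1$.*

*Proof.* Let $k_{\mathbf M}\ge k$ and $\boldsymbol\Delta\ne0$. If $\dim W<k$, apply Lemma 3.1.

Otherwise, write (2.1) as $\sum_{i=1}^{2R}\mathbf v_ig_i$, in the order of the list. Fix $j$ and put $U=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_{k-j})$. Since $\dim(W+U)/U\ge j$, there is a $j\times K$ matrix $\mathbf H$ with $\mathbf HU=0$ and $\mathbf HW=\mathbb C^j$. The entries of $\mathbf H\boldsymbol\Delta$ are independent, and only the terms with $i>k-j$ contribute. Lemma 3.2 gives

$$\operatorname{ord}\boldsymbol\Delta\le\operatorname{ord}\mathbf H\boldsymbol\Delta\le B_j.$$

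Lemma 2.1 completes the proof. ∎

The mean of the degrees $D_{f,r}$ is $\bar D=(\Lambda-\Phi)/\Phi$.

**COROLLARY 3.4.** *If $k_{\mathbf M}\ge k\ge3$ and $\bar D\ge k/(k-2)$, then $N(\mathbf M)=\Lambda+L_1$.*

*Proof.* The condition on $\bar D$ is equivalent to $2\Phi+2(\Lambda-\Phi)/k\le\Lambda$. Hence $B_k\le\Lambda$. Combine Theorem 3.3 with Lemma 2.1. ∎

*Remark 1.* No mixing matrix has a threshold below $\Lambda+L_1$, even if it has full column rank. Thus, however many sources there are, Kruskal rank three is already optimal when $\bar D\ge3$, and Kruskal rank four is optimal when $\bar D\ge2$.

## 4. Mixing matrices without proportional columns

For $k=2$, condition (2.2) asks for a rational function with prescribed multiplicities in $2R$ fibers. Problems of this kind can have obstructions beyond a count of degrees. Ours has none, because each pattern of multiplicities occurs twice: once for a source and once for its competitor. Section 4.1 constructs the function, and section 4.2 derives (1.3).

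### 4.1. Rational functions with paired fibers

The *defect* of a partition of $d$ is $d$ minus its number of parts. The next lemma is a known type of statement in the realization theory of coverings; compare [5]. We include a proof.

**LEMMA 4.1.** *If the defects of $n$ partitions of $d$ sum to $d-1$, then there are permutations $\sigma_1,\dots,\sigma_n$ of $d$ symbols with these cycle types that generate a transitive group.*

*Proof.* Choose permutations of the given types that minimize the number of orbits. Form a bipartite graph with one vertex for each symbol and one for each cycle of each $\sigma_i$, including fixed points. Join each cycle to its symbols. The components of the graph correspond to the orbits.

The graph has $nd$ edges and $nd+1$ vertices. If it is disconnected, it therefore contains a circuit. Let $(x,\gamma)$ be an edge of this circuit, where $\gamma$ is a cycle of $\sigma_i$. Choose a symbol $y$ in another component, and let $\gamma'$ be its cycle under $\sigma_i$.

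Conjugating $\sigma_i$ by the transposition $(x\,y)$ replaces the edges $(x,\gamma),(y,\gamma')$ by $(y,\gamma),(x,\gamma')$. The first component stays connected when $(x,\gamma)$ is removed, and both $y$ and $\gamma'$ are now attached to it. The two components merge, contradicting minimality. ∎

We use Riemann's existence theorem in the following form [10, Chapter III]. Suppose that permutations $\tau_1,\dots,\tau_m$ of $d$ symbols generate a transitive group, have product one, and have defects summing to $2d-2$. Then, for any distinct $t_1,\dots,t_m\in\mathbb C$, there is a rational function of degree $d$ whose multiplicities over $t_i$ are the cycle lengths of $\tau_i$. The condition on the defects makes the covering surface a sphere, by the Riemann–Hurwitz formula.

**LEMMA 4.2.** *Put $d=\max\{L_1,\Lambda-\Phi+1\}$, and let $t_1,\dots,t_{2R}\in\mathbb C$ be distinct. There is a rational function $\psi$ of degree $d$ such that, for every $r$, the fibers over $t_r$ and $t_{R+r}$ each contain $F_r$ distinct points of multiplicities $D_{1,r}+1,\dots,D_{F_r,r}+1$. All these points can be taken finite and nonzero.*

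*Proof.* Extend $(D_{1,r}+1,\dots,D_{F_r,r}+1)$ to a partition of $d$ by adding ones. These $R$ partitions have total defect $\Lambda-\Phi$. Add $d-1-(\Lambda-\Phi)$ partitions of the form $(2,1,\dots,1)$, and apply Lemma 4.1. The sequence

$$\sigma_1,\sigma_1^{-1},\ \sigma_2,\sigma_2^{-1},\ \dots,\ \sigma_n,\sigma_n^{-1}$$

is transitive, has product one, and has total defect $2d-2$.

For $r\le R$, assign $t_r$ to $\sigma_r$ and $t_{R+r}$ to $\sigma_r^{-1}$. Assign new values to the remaining permutations, and apply the existence theorem. A Möbius change of variable moves the selected points away from $0$ and $\infty$. ∎

### 4.2. The exact threshold

**THEOREM 4.3.** *For all $F_r$ and $D_{f,r}$,*

$$N_2=\Lambda+\max\{L_1,\ \min\{\Lambda-L_1,\ \Phi-1\}\}.$$

*Moreover, $N(\mathbf M)=N_2$ for every $\mathbf M$ of rank two without proportional columns.*

*Proof.* For $k=2$ we have $B_1=2\Lambda-L_1$ and $B_2=\Lambda+\Phi-1$. Theorem 3.3 gives the upper bound.

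Let $\mathbf M$ have rank two. After scaling its columns, write $\mathbf m_r=\mathbf A(1,t_r)^T$, where $\mathbf A$ has full column rank and the $t_r$ are distinct. Choose further distinct values $t_{R+1},\dots,t_{2R}$, and put $\mathbf v_i=\mathbf A(1,t_i)^T$.

Take $\psi=p_2/p_1$ from Lemma 4.2, in lowest terms. Let the roots of $q_i$ be the selected points over $t_i$, with their multiplicities. Then $q_i$ divides $p_2-t_ip_1$, and $p_1$ does not vanish at its roots. Hence $\mathbf p=\mathbf A(p_1,p_2)^T$ satisfies the hypotheses of Lemma 2.2, since $d\le\Lambda$. Lemma 2.1 now gives

$$N(\mathbf M)\ge2\Lambda-d=\min\{2\Lambda-L_1,\ \Lambda+\Phi-1\}.$$

It also gives $N(\mathbf M)\ge\Lambda+L_1$. ∎

*Remark 2.* The bound (1.2) is therefore optimal in exactly two situations: all orders equal one, or $R=2$ and $L_2=1$.

*Example 1.* Consider $R\ge3$ sources $(\alpha_r+\beta_rn)z_r^n$. The bound (1.2) is $4R-1$, whereas $N_2=3R-1$. An extremal mixture can be written down explicitly. Choose $c$ with $c^2=-1/(R^2-1)$, and put

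$$p_1=z^R+(R-1)c,\qquad p_2=z\bigl(z^R+(R+1)c\bigr).$$

A direct computation gives $p_1p_2'-p_1'p_2=z^{2R}-1$. Thus (2.2) holds with $q_i=(z-\omega_i)^2$ and $\mathbf v_i=\mathbf p(\omega_i)$, where the $\omega_i$ are the $2R$th roots of unity.

The partial fractions of $\mathbf p/(z^{2R}-1)^2$ yield two mixtures, with poles at the roots of $z^R=1$ and $z^R=-1$, respectively. They have no pole in common, yet they agree on $3R-2$ samples.

## 5. Higher Kruskal rank

We now show that Theorem 3.3 is exact for every $k$ when each source has one pole. Section 5.1 constructs the polynomial vector, and section 5.2 gives the threshold.

### 5.1. Spaces of polynomials with prescribed vanishing

We use two standard facts about a $k$-dimensional space $X$ of polynomials.

- If a basis has distinct degrees $d_1,\dots,d_k$, then $\deg\operatorname{Wr}(X)=\sum_jd_j-\binom k2$.
- If a basis has distinct vanishing orders $\alpha_1,\dots,\alpha_k$ at a point, then $\operatorname{Wr}(X)$ vanishes there to order $\sum_j\alpha_j-\binom k2$.

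**LEMMA 5.1.** *Let $n\ge k\ge2$, and let $a_1\ge\dots\ge a_n\ge0$ be integers. Put*

$$A=\sum_ia_i,\qquad \mu=\min_{1\le j\le k}\Bigl\lfloor\frac1j\sum_{i>k-j}a_i\Bigr\rfloor,\qquad d=A-\mu+k-1.$$

*For all $(z_1,\dots,z_n)$ outside a proper algebraic subset of $\mathbb C^n$, there is a vector $\mathbf p$ of $k$ polynomials of degree at most $d$ such that:*

(i) *any $k$ of the vectors $\mathbf p(z_i)$ are linearly independent;*

(ii) *if $\mathbf h^T\mathbf p(z_i)=0$, then $(z-z_i)^{a_i+1}$ divides $\mathbf h^T\mathbf p$.*

*If the $z_i$ are real, $\mathbf p$ can be chosen real.*

*Proof.* Take the $z_i$ distinct. We work in the Grassmannian of $k$-dimensional spaces of polynomials of degree at most $d$. Its dimension is $k(A-\mu)$.

Let $\Omega_i$ consist of the spaces that contain $k-1$ independent multiples of $(z-z_i)^{a_i+1}$. The case $j=1$ in the definition of $\mu$ gives $a_i\le A-\mu$. Thus $\Omega_i$ is a Schubert variety, indexed by the partition $(a_i^{k-1})$ with $k-1$ parts equal to $a_i$. It has codimension $(k-1)a_i$.

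*Step 1: the $\Omega_i$ intersect.* We use the following facts from [7]. Schubert classes multiply as Schur polynomials $s_\nu(x_1,\dots,x_k)$, with the terms having $\nu_1>A-\mu$ set to zero. A nonzero product implies a nonempty intersection. Finally, a product $\prod_ih_{a_i}$ of complete symmetric polynomials contains $s_\lambda$ with positive coefficient whenever $\lambda$ has at most $k$ parts and dominates $(a_1,\dots,a_n)$.

Take the $k$-tuple

$$\lambda=(A-(k-1)\mu,\ \mu,\ \dots,\ \mu).$$

It is a partition because $k\mu\le A$. It dominates $(a_i)$ because, for $1\le m<k$, the definition of $\mu$ gives $A-(k-m)\mu\ge a_1+\dots+a_m$.

Now use $s_{(a^{k-1})}(x)=(x_1\cdots x_k)^a\,h_a(x_1^{-1},\dots,x_k^{-1})$. It shows that $\prod_is_{(a_i^{k-1})}$ contains $s_\nu$ for $\nu=(A-\lambda_k,\dots,A-\lambda_1)$. Since $\nu_1=A-\mu$, this term survives. Hence $\Omega=\bigcap_i\Omega_i$ is nonempty, and its dimension is at least $\rho=A-k\mu$.

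*Step 2: fixing the Wronskian.* For $X\in\Omega$, the polynomial $\operatorname{Wr}(X)$ has degree at most $(k-1)A+\rho$. It vanishes at $z_i$ to order at least $(k-1)a_i$.

The coefficients of the $\rho$ highest possible powers of $z$ are linear forms in the Plücker coordinates of $X$. They have a common zero on the projective variety $\Omega$, because $\dim\Omega\ge\rho$. For this $X$, up to a nonzero constant,

$$\operatorname{Wr}(X)=\prod_i(z-z_i)^{(k-1)a_i}.\tag{5.1}$$

Let the entries of $\mathbf p$ be a basis of $X$. If $\mathbf p(z_i)=0$, the Wronskian would vanish to a higher order than (5.1) allows. Thus the elements of $X$ that vanish at $z_i$ form a space of dimension $k-1$. Since $X\in\Omega_i$, they are all divisible by $(z-z_i)^{a_i+1}$. This proves (ii).

*Step 3: independence.* Fix a set $I$ of $k$ indices, and put $A_I=\sum_{i\in I}a_i$. If the vectors $\mathbf p(z_i)$, $i\in I$, are dependent, then by (ii) the space $X$ contains a nonzero multiple of

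$$q_I=\prod_{i\in I}(z-z_i)^{a_i+1},\qquad \deg q_I=A_I+k.$$

Call a tuple of distinct points *bad* if some $X\in\Omega$ satisfies (5.1) and contains such a multiple. These conditions are algebraic and the Grassmannian is projective. Hence the bad tuples form a Zariski closed subset of the tuples of distinct points. It suffices to show that not all tuples are bad.

Suppose that they are. Fix $z_i$ for $i\in I$, and let the other points tend to infinity. By compactness, a sequence of the corresponding spaces converges to some $X_0$. This space lies in $\Omega_i$ for $i\in I$ and contains a nonzero multiple of $q_I$. By (5.1) and continuity of the Wronskian up to scale,

$$\deg\operatorname{Wr}(X_0)=(k-1)A_I.$$

Choose a basis of $X_0$ with degrees $d_1<\dots<d_k$, and let $X_1$ be the span of its first $k-1$ elements. For $i\in I$, the space $X_1$ contains $k-2$ independent multiples of $(z-z_i)^{a_i+1}$. Hence $\deg\operatorname{Wr}(X_1)\ge(k-2)A_I$, and

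$$d_k-(k-1)=\deg\operatorname{Wr}(X_0)-\deg\operatorname{Wr}(X_1)\le A_I.$$

Every element of $X_0$ therefore has degree less than $\deg q_I$, a contradiction. Excluding the bad tuples for each $I$ proves (i).

*Step 4: real points.* Mukhin, Tarasov, and Varchenko [11] proved that a space of complex polynomials whose Wronskian has only real roots has a real basis. By (5.1), their theorem applies when the $z_i$ are real. ∎

### 5.2. The exact threshold

**THEOREM 5.2.** *Let $F_r=1$ for all $r$, with degrees $D_1\ge\dots\ge D_R$. Write $(a_1,\dots,a_{2R})=(D_1,D_1,\dots,D_R,D_R)$. For $2\le k\le R$,*

$$N_k=\max\Bigl\{\Lambda+L_1,\ \ 2R-k+1+\min_{1\le j\le k}\Bigl\lfloor\frac1j\sum_{i>k-j}a_i\Bigr\rfloor\Bigr\}.\tag{5.2}$$

*For every choice of the $R$ poles outside a proper algebraic set, there are a $k\times R$ matrix of Kruskal rank $k$ and admissible sources with these poles for which $N_k-1$ samples do not give essential uniqueness. If the poles are real, both factorizations can be chosen real.*

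*Proof.* Substituting $\ell_i=a_i+1$ and $\varphi_i=1$ in Theorem 3.3 gives the upper bound.

For the lower bound, apply Lemma 5.1 with $n=2R$ and distinct nonzero points. Put $q_i=(z-z_i)^{a_i+1}$ and $\mathbf v_i=\mathbf p(z_i)$. Assign one copy of each $D_r$ to a source and the other to its competitor. By (i), the mixing matrix has Kruskal rank $k$. By (ii), Lemma 2.2 gives a nonzero difference of order at least

$$2\Lambda-d=(A+2R)-(A-\mu+k-1)=2R-k+1+\mu.$$

The exceptional tuples lie in the zero set of a nonzero polynomial. Source poles outside a proper algebraic set can therefore be completed to a nonexceptional tuple, and the added points can be taken real.

The other term in (5.2) comes from the construction in Lemma 2.1. It works for any $\mathbf M$ and any distinct nonzero poles, and it preserves reality. ∎

*Remark 3.* A nonzero polynomial vanishes only on a null subset of the torus $|z_1|=\dots=|z_R|=1$. The worst case thus occurs for almost every choice of undamped frequencies. It does not rely on clustered poles.

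*Remark 4.* The constant $k/(k-2)$ in Corollary 3.4 cannot be lowered. The second term in (5.2) exceeds the first by at least

$$R\Bigl(1-\frac{k-2}{k}\bar D\Bigr)-k-2D_1-1.$$

This is positive for large $R$ if the degrees stay bounded and $\bar D$ is fixed below $k/(k-2)$.

*Example 2.* For $R=30$ sources with one pole and common degree $D$, the thresholds are as follows.

| $D$ | Bound (1.2) | $N_2$ | $N_3$ | $N_4$ | $\Lambda+L_1$ |
|---|---|---|---|---|---|
| 1 | 119 | 89 | 78 | 72 | 62 |
| 2 | 179 | 119 | 98 | 93 | 93 |
| 3 | 239 | 149 | 124 | 124 | 124 |

For several poles of a common degree, we obtain the threshold up to an error independent of $R$ and of the degree.

**COROLLARY 5.3.** *If $F_r=F$ and $D_{f,r}=D$ for all $f,r$, then*

$$\max\{\Lambda+L_1,\ B_k-k(F-1)\}\le N_k\le\max\{\Lambda+L_1,\ B_k\}.$$

*Proof.* Only the bound $N_k\ge B_k-k(F-1)$ remains to be shown. For equal degrees, $\mu=\lfloor2RD/k\rfloor$. Substitute $z^F$ for $z$ in the difference constructed in Theorem 5.2. Each pole becomes $F$ distinct poles of the same multiplicity, and the order at infinity is multiplied by $F$. Hence

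$$N_k\ge F\bigl(2R-k+1+\lfloor2RD/k\rfloor\bigr)\ge B_k-k(F-1),$$

where we used $\lfloor Fx\rfloor\le F\lfloor x\rfloor+F-1$. ∎

## 6. Separation with less information

The tensor method of [2] uses neither the individual degrees nor the Hankel structure of the terms. Sections 6.1 and 6.2 give lower bounds on the cost of these two relaxations.

### 6.1. Unknown degrees

Keep the admissible sources as before, but allow $\tilde s_r$ to be any exponential polynomial of order at most $L_r$. Let $N_2^\circ$ be the resulting analogue of $N_2$. Lemmas 2.1 and 3.1 remain valid, since their proofs use only the orders of the competing sources.

**THEOREM 6.1.** *We have*

$$N_2^\circ\le\max\Bigl\{\Lambda+L_1,\ \min\Bigl\{2\Lambda-L_1,\ \Bigl\lfloor\frac{3\Lambda+\Phi}2\Bigr\rfloor-1\Bigr\}\Bigr\},$$

*with equality if $F_r=1$ for all $r$.*

*Proof.* Repeat the proof of Theorem 3.3 with $k=2$, now allowing $L_r$ distinct poles in the $r$th competing term. This gives the upper bound.

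If all $F_r=1$, apply Lemma 5.1 with $k=2$, $n=R$, and $a_r=D_r$. Then

$$d=\max\{L_1,\ \lceil(\Lambda-\Phi)/2\rceil+1\}.$$

Put $q_r=(z-z_r)^{L_r}$ and $\mathbf v_r=\mathbf p(z_r)$. The function $\psi=p_2/p_1$ is nonconstant by (i), and has degree at least $L_1$ by (ii).

Choose $R$ further generic values $t_{R+r}$, and put $\mathbf v_{R+r}=(1,t_{R+r})^T$. Let the roots of $q_{R+r}$ be $L_r$ points of the fiber over $t_{R+r}$. Lemmas 2.1 and 2.2 give $N_2^\circ\ge\max\{\Lambda+L_1,\,2\Lambda-d\}$, which is the stated value. ∎

With several poles per source, the pairing used in section 4 is no longer available. The Hurwitz existence problem for rational functions asks which lists of partitions of $L$, with total defect $2L-2$, occur as the multiplicities in the fibers of a function of degree $L$; see [5]. It is a special case of the condition in the next theorem.

**THEOREM 6.2.** *Let $R\ge3$ and $L_r=L$ for all $r$. Then $N_2^\circ=2\Lambda-L$ iff there is a rational function of degree $L$ with $R$ distinct fibers whose multiplicities are $(D_{1,r}+1,\dots,D_{F_r,r}+1)$, $1\le r\le R$.*

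*Proof.* Suppose that such a function exists. By Möbius transformations, we may assume that the $R$ values are finite and that their fibers avoid $0$ and $\infty$. Use these fibers and $R$ further generic fibers in Lemma 2.2. This gives $N_2^\circ\ge2\Lambda-L$, and Theorem 6.1 gives equality.

Conversely, let $\operatorname{ord}\boldsymbol\Delta=2\Lambda-L$. This exceeds $\Lambda+L$, so $\dim W\ge2$ by Lemma 3.1. For each $r$, choose $\mathbf h$ with $\mathbf h^T\mathbf m_r=0$ and $\mathbf h^T\boldsymbol\Delta\ne0$.

The function $\mathbf h^T\boldsymbol\Delta$ has at least $(2R-1)L$ poles. It is a sum of $2R-1$ terms with at most $L$ poles each. Each term therefore has exactly $L$ poles, and no two share a pole. Varying $r$ shows that all $2R$ denominators in (2.1) are pairwise coprime and have degree $L$.

Multiplying $\boldsymbol\Delta$ by their product gives a polynomial vector $\mathbf p$ of degree $L$. Near a pole $a$ of $f_r$ of multiplicity $e$,

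$$\mathbf p(z)=\mathbf m_r u(z)+O((z-a)^e),\qquad u(a)\ne0.$$

Choose a $2\times K$ matrix $\mathbf H$ such that the vectors $\mathbf H\mathbf m_r$ are nonzero multiples of $(1,t_r)^T$, with distinct $t_r$. The second entry of $\mathbf H\mathbf p$ divided by the first takes the value $t_r$ at $a$ with multiplicity at least $e$. This quotient is nonconstant and has degree at most $L$. For each $r$ the multiplicities $e$ sum to $L$, so its degree and fibers are as required. ∎

*Example 3.* Let $R=3$, $L=4$, and $F_r=2$. The multiplicities $(2,2),(2,2),(2,2)$ are realized by $z^2+z^{-2}$, so $N_2^\circ=20$.

The multiplicities $(2,2),(2,2),(3,1)$ are not realized. They would account for all the ramification, so the three monodromy permutations would have product one. But a product of two double transpositions on four symbols is never a 3-cycle. Hence $N_2^\circ\le19$.

In contrast to (1.3), no formula in the $L_r$ and $F_r$ alone can therefore give $N_2^\circ$.

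### 6.2. Unstructured tensor decomposition

**THEOREM 6.3.** *Let $K=2$ and $L_r=L$ for all $r$. Form the $I\times J\times2$ Hankel tensor of a mixture of admissible sources, with $I,J\ge L$ and $I+J-1=N$. If $N<2(R-1)L$, its decomposition in $R$ complex rank-$(L,L,1)$ terms is not essentially unique.*

*Proof.* The Hankel matrix of each source has rank $L$ [2, section 5.2]. The $R$-tuples of rank-$(L,L,1)$ tensors form a complex manifold of dimension $R(L(n-L)+1)$, where $n=I+J$. Summation maps it to a space of dimension $2IJ\le n^2/2$.

The convex function $n^2/2-RL(n-L)$ equals $(2-R)L^2\le0$ at both $n=2L$ and $n=2(R-1)L$. Throughout this interval, the dimension of the domain therefore exceeds that of the target. No point of a fiber is isolated, so there are infinitely many decompositions. ∎

*Example 4.* Take two channels and ten sources, each with one pole and an amplitude of degree nine. The bound (1.2) asks for 199 samples. No uniqueness theorem for the unstructured decomposition of the Hankel tensor can go below 180. The exact threshold of the matrix factorization is 154 when the orders are known, and 110 when the degrees are known.

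## 7. Conclusion

For complex sources with known degrees, (1.3) is the optimal form of the sample bound in [2, Theorem 5.1]. We have also determined the threshold for every Kruskal rank $k$ when each source has one pole, and for $k\ge3$ when the mean degree is at least $k/(k-2)$. Multiple poles can reduce the required number of samples by almost one half. With two channels, the unstructured tensor decomposition cannot achieve this reduction.

Three questions remain open here. For $k\ge3$, we have not determined the exact threshold for all sources with several poles of low degree. We have not proved that (1.3) remains sharp over the reals when sources have several poles. Finally, our results concern uniqueness from exact data, and do not provide an efficient algorithm that works at the threshold.

## REFERENCES

[1] W. D. Brownawell and D. W. Masser, *Vanishing sums in function fields*, Math. Proc. Cambridge Philos. Soc., 100 (1986), pp. 427–434.

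[2] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[3] I. Domanov and L. De Lathauwer, *Generic uniqueness of a structured matrix factorization and applications in blind source separation*, IEEE J. Sel. Topics Signal Process., 10 (2016), pp. 701–711.

[4] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803; arXiv:1808.02423.

[5] A. L. Edmonds, R. S. Kulkarni, and R. E. Stong, *Realizability of branched coverings of surfaces*, Trans. Amer. Math. Soc., 282 (1984), pp. 773–790.

[6] D. Eisenbud and J. Harris, *Divisors on general curves and cuspidal rational curves*, Invent. Math., 74 (1983), pp. 371–418.

[7] W. Fulton, *Young Tableaux*, Cambridge University Press, Cambridge, UK, 1997.

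[8] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind separation of sums of exponentials*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 912–938.

[9] R. C. Mason, *Diophantine Equations over Function Fields*, Cambridge University Press, Cambridge, UK, 1984.

[10] R. Miranda, *Algebraic Curves and Riemann Surfaces*, American Mathematical Society, Providence, RI, 1995.

[11] E. Mukhin, V. Tarasov, and A. Varchenko, *The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe ansatz*, Ann. of Math. (2), 170 (2009), pp. 863–881.

[12] W. W. Stothers, *Polynomial identities and Hauptmoduln*, Quart. J. Math. Oxford Ser. (2), 32 (1981), pp. 349–370.

[13] J. F. Voloch, *Diagonal equations over function fields*, Bol. Soc. Brasil. Mat., 16 (1985), pp. 29–39.

[14] M. Wax and I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp. 996–1000.
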